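# On the Impact of the Weights on the Cutoff Time Needed to Configure RLS$_k$ for Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall, Oliveto and Sudholt showed that the configurator ParamRLS can tune the neighbourhood size $k$ of RLS$_k$ for OneMax with a linear cutoff time if it compares fitness values (ParamRLS-F), but needs $\Omega(n\log n)$ if it compares optimisation times (ParamRLS-T). We ask whether this saving survives when the bits carry weights. For any constant range of $k$ and every linear function, we bound from both sides the *critical cutoff time* from which on RLS$_1$ wins its fitness comparisons. Over all functions whose largest and smallest weights have ratio $R$, the worst case is $(1\pm\varepsilon)\,n\ln\min\{R,n\}\pm O(n)$. For weights $j^{-\beta}$, the critical cutoff time is $O(n)$ if $\beta<1$, asymptotically $n\ln\ln n$ if $\beta=1$, and asymptotically $(1-1/\beta)\,n\ln n$ if $\beta>1$. On BinVal the saving vanishes to first order. There, at cutoff time $\alpha n\ln n$, the value returned by ParamRLS-F switches from $k+1$ to $k$ at $\alpha=(k+1)^{k-1}/k^k$. These results follow from a two-sided fixed-budget bound for RLS$_k$, with constant $k$, that is uniform over all linear functions.

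**Keywords:** parameter tuning, algorithm configurators, fixed-budget analysis, linear functions

## 1 Introduction

An algorithm configurator judges parameter values by runs that are stopped after a *cutoff time* $\kappa$. Short runs make tuning cheap, but they may reward a configuration that starts quickly and stalls later. It is therefore important to know how long the runs must be before the configuration that is best in the long term also wins the comparisons.

Hall, Oliveto and Sudholt [1] studied this problem for ParamRLS, a simplified version of ParamILS [5]. Their target algorithm was RLS$_k$, which flips exactly $k$ bits per iteration. On OneMax, fitness comparisons identify $k=1$ with a linear cutoff time, while comparisons of optimisation times are uninformative up to $(n\ln n)/2$. Later work treated further performance metrics, search operators and target algorithms [2, 3, 4]. In all four scenarios of [1, 2], fitness comparisons save at least a constant factor. The narrowest margin is for the (1+1) EA on LeadingOnes, where about $0.721n^2$ iterations suffice instead of about $0.772n^2$.

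We ask what happens to the saving on OneMax if the bits are given positive weights. This does not change the behaviour of RLS$_1$ at all, and $k=1$ remains the fastest way to the optimum among constant values of $k$. However, the weights change both the behaviour of the competing configurations and the score of an unfinished run.

The answer requires fixed-budget results in the sense of Jansen and Zarges [8]. On linear functions, the expected fitness of RLS$_1$ is known exactly [10], and Lengler and Spooner [9] gave bounds for the (1+1) EA. Kötzing and Sander [11] recently analysed the time needed to optimise the most significant bits of BinVal. The drift of $k$-bit flips on OneMax was studied in [12]. Tight optimisation times on all linear functions are known for mutation operators that flip a single bit sufficiently often [6, 7], which excludes RLS$_k$ for $k\ge2$. We are not aware of earlier bounds that decide a fixed-budget comparison between different RLS$_k$ on general linear functions.

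Our main tool is such a bound (Theorem 3.3). For constant $k$, it shows that a wrong bit whose weight has relative rank $y\in(0,1]$ can be treated as if it were repaired independently at rate $ky^{k-1}/n$, up to factors $e^{\pm\varepsilon\kappa/n}$ when $\kappa/n$ is large. The same rate is familiar as the improvement probability of RLS$_k$ on LeadingOnes [13]. Here it governs every linear function, even though accepted steps can destroy correct bits. The proof uses a capped version of Witt's potential function [6], applied at several caps simultaneously.

For a constant range of $k$, we then bound the critical cutoff time by two explicit functions of the weights (Theorem 3.6). Roughly speaking, RLS$_2$ repairs the bits above the median weight faster than RLS$_1$ does, and it stays ahead until the lighter half dominates the loss in fitness. Our bounds agree to first order for geometric weights with $R\to\infty$ and for power laws with $\beta\ge1$, though not for all weights. ParamRLS-T has its threshold at $n\ln n$ regardless of the weights. On BinVal, ParamRLS-F has the same threshold, and below it every permitted value $k\ge2$ is returned on an explicit interval of cutoff times.

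Section 2 defines the setting. Section 3 treats general linear functions and Section 4 treats BinVal. The calculations for particular weights are in the appendix.

## 2 Preliminaries

### 2.1 The Configurator: ParamRLS

We follow [1]. The parameter space is $\{1,\dots,\phi\}$, where **$\phi\ge2$ is an arbitrary constant**. ParamRLS starts with a uniformly random *active parameter*. In each of $T$ *evaluations*, a search operator proposes a value, and the better of the two values becomes active. Proposals outside the range are rejected. The final active parameter is returned.

We consider three operators. The operators $\pm1$ and $\pm\{1,2\}$ add a uniformly random element of $\{-1,1\}$ and $\{-2,-1,1,2\}$, respectively. The *uniform* operator proposes any other value with equal probability, as in ParamILS (see [3]).

An evaluation consists of $r$ independent *runs*, in each of which both configurations are executed for $\kappa$ iterations.

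- In **ParamRLS-F**, the higher final fitness wins a run. If the fitness values are equal, the configuration that reached its value first wins. The configuration with more wins is selected.
- In **ParamRLS-T**, a configuration is charged its optimisation time, or $p\kappa$ if it does not find the optimum, where $p\ge1$. The configuration with the smaller total charge is selected.

Tied evaluations are decided by a fair coin.

### 2.2 The Target Algorithm: RLS$_k$

RLS$_k$ starts from a uniformly random $x_0\in\{0,1\}^n$. In each iteration it flips a uniformly random set $F$ of $k$ bits and accepts the result unless the fitness decreases. We write $x_s$ for the search point after $s$ iterations, and we always put $t=\kappa/n$.

### 2.3 The Class of Linear Functions

We maximise $f(x)=\sum_i w_ix_i$ with $0<w_1\le\dots\le w_n$. By the symmetry of RLS$_k$, this covers all linear functions with non-zero weights. OneMax has $w_i=1$ and BinVal has $w_i=2^{i-1}$.

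The *deficit* $D_s=f(1^n)-f(x_s)$ is the total weight of the 0-bits of $x_s$. The *critical cutoff time* $\kappa^*(f)$ is the least integer such that, for all $\kappa\ge\kappa^*(f)$ and each $2\le k\le\phi$, RLS$_1$ wins a run of ParamRLS-F against RLS$_k$ with probability at least $2/3$.

Constants hidden in asymptotic notation may depend on quantities declared constant, but not otherwise on the weights. An event occurs *with overwhelming probability* (w.o.p.) if its probability is $1-\exp(-n^{\Omega(1)})$.

### 2.4 A General Result for ParamRLS

The following lemma reduces the analysis of the configurator to that of single runs.

**Lemma 2.1.**

(a) *If a configuration wins a run against another with probability at least $1-\xi$, then an evaluation of ParamRLS-F selects it with probability at least $1-(4\xi)^{r/2}$.*

(b) *Suppose that $k^*$ is selected against each other value with probability at least $1-\xi$. Suppose also that from every value there is a sequence of possible proposals ending in $k^*$, each of which is selected against its predecessor with probability at least $1/3$. Then ParamRLS returns $k^*$ with probability $1-O(e^{-\Omega(T)}+\xi)$.*

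*Proof.* For (a), a configuration that is not selected has failed to win at least $r/2$ runs. This has probability at most $2^r\xi^{r/2}$.

For (b), the sequences can be taken to have length less than $\phi$. Hence, from any value, $k^*$ is visited within $\phi$ evaluations with probability at least some constant $q>0$. The probability of leaving $k^*$ during these evaluations is at most $\phi\xi$. The probability $e_T$ that $k^*$ is not active after $T$ evaluations thus satisfies $e_{T+\phi}\le(1-q)e_T+\phi\xi$. It follows that $e_T\le(1-q)^{\lfloor T/\phi\rfloor}+\phi\xi/q$. ∎

## 3 ParamRLS for RLS$_k$ and Linear Functions

### 3.1 Analysis of RLS$_k$ on Linear Functions

For a target deficit $d>0$, define

$$\rho_k(y)=ky^{k-1},\qquad \Lambda_k(d,t)=\sum_{i=1}^n\min\Big\{\frac{w_i}{d},1\Big\}\,e^{-t\rho_k(i/n)},$$

where $\rho_1\equiv1$. We will show that $D_\kappa\ge d$ is likely if $\Lambda_k$ is large and unlikely if it is small. On $[0,1]$, the function $\rho_k$ is non-decreasing, at most $k$, and $k^2$-Lipschitz. Moreover,

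$$\rho_k(y)\le 2y\qquad\text{for }k\ge2\text{ and }0\le y\le1/2.\tag{1}$$

We begin with a version of Witt's potential [6] in which the weights are capped at approximately $d$. For an integer $c\ge k\ge2$, let

$$\gamma_i=de^{ci/n},\qquad q_i=\min\Big\{1,\ \min_{j\le i}\frac{\gamma_j}{w_j}\Big\},\qquad g_i=q_iw_i.$$

Let $\Phi^d(x)$ be the sum of the $g_i$ over the 0-bits of $x$. The $q_i$ are non-increasing and $g_i\le\gamma_i$. Either $g_i=w_i$, or $g_i=\gamma_jw_i/w_j\ge d$ for some $j\le i$. Therefore

$$\min\{w_i,d\}\le g_i\le\min\{w_i,e^cd\}.\tag{2}$$

We write $g(A)$ and $w(A)$ for sums over an index set $A$.

**Lemma 3.1.** *Fix the current search point, and let $\Delta$ be the change of $\Phi=\Phi^d$ in one iteration. There is a random variable $Y\ge0$ with $\mathrm E[Y]\le k^2\Phi/(cn)$ such that:*

(i) *$\Delta\le Y$ always;*

(ii) *$\Delta\le Y-g(F)$ if $F$ contains only 0-bits;*

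(iii) *$\Delta\le Y-(1-k/c)g_i$ if $F$ contains a 0-bit $i$ with $w_i\ge cw_j$ for all other $j\in F$.*

*Proof.* Let $i^*\le i$ be the least index with $q_{i^*}=q_i$. If $i^*>1$, then $q_{i^*}<q_{i^*-1}$, and so $\gamma_{i^*}=g_{i^*}\le g_i$. Summing a geometric series gives

$$\sum_{j<i^*}g_j\le\frac{g_i}{e^{c/n}-1}\le\frac nc\,g_i,$$

which also holds if $i^*=1$. Let $F_0$ and $F_1$ be the sets of 0-bits and 1-bits in $F$, and put

$$Y=\sum_{i\in F_0}\ \sum_{j\in F,\ j<i^*}g_j.$$

Two given bits both lie in $F$ with probability at most $(k/n)^2$. This gives the bound on $\mathrm E[Y]$.

Statement (i) is trivial for a rejected step. In an accepted step, $w(F_0)\ge w(F_1)$ and $F_0\ne\emptyset$. With $i=\max F_0$,

$$g(F_0)\ge q_iw(F_0)\ge q_iw(F_1)\ge\sum_{j\in F_1,\ j\ge i^*}g_j.$$

Hence $\Delta=g(F_1)-g(F_0)\le Y$.

In (ii) we have $\Delta=-g(F)$. In (iii) the step is accepted because $c\ge k$, so $\Delta\le-g_i+g(F\setminus\{i\})$. The terms with $j<i^*$ are covered by $Y$. Each other term satisfies $g_j\le q_iw_j\le g_i/c$. ∎

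The number of 0-bits can increase when $k\ge3$. Nevertheless, it is small on average over a long run. Let $z_s$ be the fraction of 0-bits in $x_s$.

**Lemma 3.2.** *For constants $k\ge2$ and $\delta>0$, and for $n$ and $t$ above constants depending only on $k$ and $\delta$, we have $\frac1\kappa\sum_{s<\kappa}z_s\le\delta$ with probability $1-e^{-\Omega(\kappa)}$.*

*Proof.* Scale the weights so that $w_1=1$, and take $d=1$. Then $1\le g_i\le e^c$. Put $L_s=\ln(\Phi(x_s)+n)$.

Suppose that $x_s$ has $Z=z_sn\ge1$ zeros. The set $F$ contains only 0-bits with probability $P=\binom Zk/\binom nk\ge z_s^k-k^2/n$. Conditional on this event, $g(F)$ has mean $k\Phi/Z$. Also $\Phi/(\Phi+n)\ge Z/(2n)$. Lemma 3.1(i), (ii) and $\ln(1+u)\le u$ give

$$\mathrm E[L_{s+1}-L_s\mid x_s]\le\frac{k^2}{cn}-\frac{kP}{2n}\le\frac1n\Big(\frac{k^2}c+\frac{k^2}n-z_s^k\Big).$$

The final bound also holds if $Z=0$.

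We have $|L_{s+1}-L_s|\le ke^c/n$. By Azuma's inequality, $L_\kappa-L_0$ exceeds the sum of the conditional expectations by more than $t/c$ with probability at most $\exp(-\kappa/(8k^2c^2e^{2c}))$. Otherwise, since $L_\kappa-L_0\ge-(c+1)$,

$$\frac1\kappa\sum_{s<\kappa}z_s^k\le\frac{k^2+1}c+\frac{k^2}n+\frac{c+1}t.$$

Choosing first $c$ and then $n$ and $t$ large makes this at most $\delta^k$. Jensen's inequality completes the proof. ∎

We can now prove the fixed-budget bound.

**Theorem 3.3.** *For every $k\ge1$ and $\varepsilon>0$ there are $n_0$ and $t_0$ such that, for all $n\ge n_0$, all weights, all cutoff times $\kappa=tn$ with $t\ge t_0$, and all $d>0$, RLS$_k$ satisfies*

$$1-3\exp\!\big(-e^{-\varepsilon t}\Lambda_k(d,t)\big)\ \le\ \Pr(D_\kappa\ge d)\ \le\ e^{\varepsilon t}\Lambda_k(d,t).$$

*Proof.* Write $\Lambda=\Lambda_k(d,t)$. Fix an integer $c\ge\max\{k,2\}$ with $c>20k^2/\varepsilon$, and assume $n\ge2kc$ and $t\ge1$.

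**Upper bound.** If $D_\kappa\ge d$, then the sum of $\min\{w_i,d\}$ over the 0-bits is also at least $d$. For $k=1$, each bit is 0 with probability at most $e^{-t}$, so Markov's inequality gives the claim. Now let $k\ge2$.

Put $\ell_j=\lceil jn/c\rceil$. For $0\le j<c$, define

$$d_j=\min\{d,w_{\ell_{j+1}}\},\qquad \nu_j=\rho_k(j/c),\qquad \mu_j=1-\frac{\nu_j-3k^2/c}n,\qquad G_j(s)=\mathrm E[\Phi^{d_j}(x_s)].$$

With $G_{-1}=0$, we claim that

$$G_j(s+1)\le\mu_jG_j(s)+\frac{kc}n\,G_{j-1}(s).\tag{3}$$

For $j=0$ this follows from Lemma 3.1(i), since $\nu_0=0$. It also follows from Lemma 3.1(i) if $d_j=d_{j-1}$, since then $G_j=G_{j-1}$ and $\nu_j\le kc$.

In the remaining case, $d_{j-1}=w_\ell$ with $\ell=\ell_j$. Call a 0-bit $i$ *heavy* if $w_i\ge cw_\ell$, which implies $i>\ell$. Every other 0-bit has $g_i\le w_i\le c\min\{w_i,d_{j-1}\}$. By (2), the heavy bits therefore contribute at least $\Phi^{d_j}-c\Phi^{d_{j-1}}$ to $\Phi^{d_j}$.

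For each heavy $i$, consider the event that $F$ consists of $i$ and $k-1$ bits from $\{1,\dots,\ell\}$. These events are disjoint. Each has probability $\pi=\binom\ell{k-1}/\binom nk$, where

$$k\ge n\pi\ge\rho_k\Big(\frac{\ell-k}n\Big)\ge\nu_j-\frac{k^2}c.$$

In particular, $(1-k/c)n\pi\ge\nu_j-2k^2/c$. By Lemma 3.1(i) and (iii), the expected change of $\Phi^{d_j}$ is at most

$$\frac{k^2}{cn}\Phi^{d_j}-\Big(1-\frac kc\Big)\pi\,\big(\Phi^{d_j}-c\Phi^{d_{j-1}}\big)\le(\mu_j-1)\Phi^{d_j}+\frac{kc}n\Phi^{d_{j-1}}.$$

This proves (3).

We now unroll (3). A contribution from $G_j(0)$ to $G_{c-1}(\kappa)$ moves up one level in exactly $u_j=c-1-j$ of the $\kappa$ steps. Since $\mu_0\ge\dots\ge\mu_{c-1}\ge1/2$,

$$G_{c-1}(\kappa)\le\sum_jG_j(0)\binom\kappa{u_j}\Big(\frac{kc}n\Big)^{u_j}\mu_j^{\kappa-u_j}\le(2kct)^c\,e^{3k^2t/c}\sum_jG_j(0)e^{-\nu_jt}.\tag{4}$$

To compare the last sum with $\Lambda$, let $I_j=\{\ell_{j+1}+1,\dots,\ell_{j+2}\}$ for $j\le c-2$, and let $I_{c-1}=I_{c-2}$. Each block has at least $n/(2c)$ elements, and

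$$\sum_{i=1}^n\min\{w_i,d_j\}\le2c\sum_{i\in I_j}\min\{w_i,d\}.$$

For $j\le c-2$ this holds because every term on the right is at least $d_j$. For $j=c-1$ it holds because the block contains the largest weights. All $i\in I_j$ have $i/n\le(j+3)/c$, and hence $\rho_k(i/n)\le\nu_j+3k^2/c$. Together with (2), this gives

$$G_j(0)e^{-\nu_jt}\le2c\,e^c\,e^{3k^2t/c}\,d\Lambda.$$

Inserting this into (4) yields, for large $t$,

$$G_{c-1}(\kappa)\le2c^2e^c(2kct)^ce^{6k^2t/c}\,d\Lambda\le e^{\varepsilon t}d\Lambda.$$

Finally, $\min\{w_i,d_{c-1}\}=\min\{w_i,d\}$ for all $i$. So $D_\kappa\ge d$ implies $\Phi^{d_{c-1}}(x_\kappa)\ge d$, and Markov's inequality applies.

**Lower bound.** We may assume $\Lambda\ge e^{\varepsilon t}$, as the bound is negative otherwise. Put $m=e^{-\varepsilon t/2}\Lambda$. For large $t$ we have $m\ge k(c+1)$.

If $k=2$, we modify the algorithm so that it rejects steps that exchange a 0-bit and a 1-bit of equal weight. The numbers of 0-bits of each weight form the same Markov chain under both rules. Hence the distribution of the sequence $(D_s,z_s)$ is unchanged.

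Let $v_i=\min\{w_i/d,1\}$. One of the $c$ blocks $I=\{i:(j-1)/c<i/n\le j/c\}$ contributes at least $\Lambda/c$ to $\Lambda$. Fix this block, and put $\nu=\rho_k(j/c)$ and $V=\sum_{i\in I}v_i$. Then

$$V\ge\Lambda/c\qquad\text{and}\qquad V\ge(\Lambda/c)\,e^{(\nu-k^2/c)t}.\tag{5}$$

A bit of $I$ is a *survivor* at time $s$ if it is 0 in all of $x_0,\dots,x_s$. Let $S_s$ be the sum of the $v_i$ over the survivors. Since $D_\kappa\ge dS_\kappa$, it suffices to show that $S_\kappa\ge m$.

A given survivor $i$ is flipped together with another 0-bit with probability at most $k^2z_s/n$. If it is the only 0-bit in an accepted step, then all other flipped bits are strictly lighter. For $k\ge3$ this is because the weights are positive, and for $k=2$ it is due to the modification. The probability of flipping $i$ and $k-1$ bits of smaller index is

$$\binom{i-1}{k-1}\Big/\binom nk\le\frac{\rho_k(i/n)}n\le\frac\nu n.$$

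Thus each survivor is lost with probability at most $h_s=(\nu+k^2z_s)/n$. For $k=1$ we use $h_s=1/n$ instead.

Let $X_s=(S_s-S_{s+1})/S_s$ if $S_s\ge m$, and $X_s=0$ otherwise. Then $0\le X_s\le k/m$, and the conditional mean of $X_s$ given the past is at most $h_s$. Put $\lambda=m/(ck)$. Since $e^u\le1+(1+1/c)u$ on $[0,1/c]$, the process

$$\exp\Big(\lambda\sum_{s'<s}\big(X_{s'}-(1+1/c)h_{s'}\big)\Big)$$

is a supermartingale. Consider the following three events.

1. $S_0\ge V/4$. By Chernoff's bound and (5), this fails with probability at most $e^{-\Lambda/(16c)}$.
2. $\sum_{s<\kappa}h_s\le(\nu+k^2/c)t$. This is certain for $k=1$. For $k\ge2$ it fails with probability $e^{-\Omega(tn)}$, by Lemma 3.2 with $\delta=1/c$.
3. $\sum_{s<\kappa}X_s\le(1+1/c)\sum_{s<\kappa}h_s+t/c$. By Markov's inequality for the supermartingale, this fails with probability at most $e^{-mt/(c^2k)}$.

Since $\Lambda\le n$, each failure probability is at most $\exp(-e^{-\varepsilon t}\Lambda)$ for large $t$.

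Assume that all three events occur. By (5) and the choice of $c$, for large $t$,

$$\ln(S_0/m)\ge\Big(\nu+\frac\varepsilon2-\frac{k^2}c\Big)t-\ln(4c)>\Big(\nu+\frac{9k^2}c\Big)t.\tag{6}$$

In particular, $S_0>m$. Suppose that $S_s$ first falls below $m$ at a time $\sigma\le\kappa$. As $X_s\le1/(c+1)$, we have $-\ln(1-X_s)\le(1+1/c)X_s$. Therefore

$$\ln\frac{S_0}m<\ln\frac{S_0}{S_\sigma}\le\Big(1+\frac1c\Big)^2\Big(\nu+\frac{k^2}c\Big)t+\frac{2t}c\le\Big(\nu+\frac{9k^2}c\Big)t.$$

This contradicts (6), so $S_\kappa\ge m$. ∎

To decide a comparison, it now suffices to find one target that separates the two configurations.

**Corollary 3.4.** *Let $a$, $b$ and $\delta>0$ be constants, and let $n$ and $t$ be sufficiently large. Suppose that $\Lambda_a(d,t)\le e^{-\delta t}$ and $\Lambda_b(d,t)\ge e^{\delta t}$ for some $d$. Then RLS$_a$ ends with a strictly higher fitness than RLS$_b$ with probability $1-e^{-\Omega(t)}$.*

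*Proof.* Apply Theorem 3.3 to both algorithms with $\varepsilon=\delta/2$. ∎

We also record what the theorem says about reaching the optimum.

**Corollary 3.5.** *Let $\kappa=\lceil\alpha n\ln n\rceil$ for a constant $\alpha>0$. If $k\ge2$ is constant, or if $k=1$ and $\alpha<1$, then w.o.p. RLS$_k$ does not find the optimum within $\kappa$ iterations. If $\alpha>1$, then RLS$_1$ finds it with probability at least $1-n^{1-\alpha}$.*

*Proof.* The optimum is missed exactly if $D_\kappa\ge w_1$. We have $\Lambda_1(w_1,t)=ne^{-t}$. For $k\ge2$, (1) gives $\Lambda_k(w_1,t)\ge e^{-2}\lfloor n/t\rfloor$. In both cases of the first claim, $\Lambda_k=n^{\Omega(1)}$, and Theorem 3.3 applies with a small enough $\varepsilon$. The second claim is a union bound over the bits. ∎

### 3.2 ParamRLS-F Performance Analysis

Let $W(h)=\sum_{i\le n-\lfloor h\rfloor}w_i$ be the total weight without the $\lfloor h\rfloor$ heaviest bits, so that $W(h)=0$ for $h\ge n$. For $0<|\eta|\le1/8$, consider the condition

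$$W\big(e^{(1-\eta)t}\big)\ \le\ \max_{1\le i\le(1/2-\eta)n}\ nw_i\,e^{(1-2\eta-2i/n)t}.\tag{7}$$

The left side is non-increasing and right-continuous in $t$, and the right side is non-decreasing and continuous. So the values $t\ge0$ that satisfy (7) form an interval $[\tau_\eta,\infty)$. This defines $\tau_\eta$.

To interpret (7), set $\eta=0$ and multiply by $e^{-t}$. The left side then approximates the deficit of RLS$_1$. The right side approximates the deficit that RLS$_2$ leaves in the lighter half of the bits.

**Theorem 3.6.** *Let $0<\eta\le1/8$ be constant. There are $n_0$ and $t_0$, depending only on $\eta$ and $\phi$, such that the following holds for all weights, all $n\ge n_0$ and all $\kappa=tn$ with $t\ge t_0$.*

(a) *If $t\ge\tau_\eta$, then for each $2\le k\le\phi$, RLS$_1$ wins a run against RLS$_k$ with probability $1-e^{-\Omega(\min\{t,\ln n\})}$.*

(b) *If $t<\tau_{-\eta}$, then RLS$_2$ wins a run against RLS$_1$ with probability $1-e^{-\Omega(t)}$.*

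*Consequently, $\tau_{-\eta}-O(1)\le\kappa^*(f)/n\le\tau_\eta+O(1)$.*

*Proof.* For $1\le h<n$ and $d=W(h)/h$, we have

$$h\le\sum_{i=1}^n\min\{w_i/d,1\}\le2h.\tag{8}$$

For the upper bound, the $\lfloor h\rfloor$ heaviest bits contribute at most $h$, and the others at most $W(h)/d=h$. For the lower bound, if $w_{n-\lfloor h\rfloor}\ge d$, then at least $\lfloor h\rfloor+1$ terms equal 1. Otherwise the first $n-\lfloor h\rfloor$ terms sum to exactly $h$.

(a) Let $h=e^{(1-\eta)t}$, and suppose first that $h<n$. With $d=W(h)/h$, (8) gives $\Lambda_1(d,t)\le2e^{-\eta t}$. Let $i$ attain the maximum in (7). Then

$$\frac{nw_i}d\,e^{-2it/n}\ge e^{\eta t}\qquad\text{and}\qquad ne^{-2it/n}\ge he^{-(1-2\eta)t}=e^{\eta t}.$$

There are at least $\eta n/4$ indices $j$ with $i\le j\le i+\eta n/4$. By (1), they satisfy $\rho_k(j/n)\le2i/n+\eta/2$. Hence

$$\Lambda_k(d,t)\ge\frac{\eta n}4\min\Big\{\frac{w_i}d,1\Big\}e^{-2it/n-\eta t/2}\ge\frac\eta4e^{\eta t/2},$$

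and Corollary 3.4 applies.

If $h\ge n$, then $\kappa\ge\kappa':=\lceil n\ln n/(1-\eta)\rceil$. By Corollary 3.5, with probability $1-n^{-\Omega(1)}$, RLS$_1$ is optimal at time $\kappa'$ and RLS$_k$ is not. In that case RLS$_1$ wins at time $\kappa$, either on fitness or by the tie-breaking rule.

(b) Let $h=e^{(1+\eta)t}$. Condition (7) fails for $-\eta$, so $W(h)>0$ and $h<n$. With $d=W(h)/h$, (8) gives $\Lambda_1(d,t)\ge e^{\eta t}$.

The failure of (7) also shows that each index $i\le(1/2+\eta)n$ contributes at most $e^{-\eta t}/n$ to $\Lambda_2(d,t)$. By (8), the other indices contribute at most $2he^{-(1+2\eta)t}=2e^{-\eta t}$ in total. Hence $\Lambda_2(d,t)\le3e^{-\eta t}$, and Corollary 3.4 applies.

For the last claim, choose $n_0$ and $t_0$ so that all failure probabilities are below $1/3$. Part (a) gives the upper bound. For the lower bound we may assume $\tau_{-\eta}>t_0+1$, and we apply (b) with some $t\in[\tau_{-\eta}-1,\tau_{-\eta})$. ∎

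Evaluating (7) gives the following bounds. The proof is in the appendix.

**Corollary 3.7.** *Let $\varepsilon>0$, $0<\delta<1/2$ and $\beta\ge0$ be constants.*

(a) *If $w_n/w_1=R$, then $\kappa^*(f)\le(1+\varepsilon)\,n\ln\min\{R,n\}+O(n)$.*

(b) *For the geometric weights $w_i=R^{(i-1)/(n-1)}$, we have $\kappa^*(f)\ge(1-\varepsilon)\,n\ln\min\{R,n\}-O(n)$.*

(c) *If the mean weight is at most $M\ge1$ times $w_{\lceil(1/2-\delta)n\rceil}$, then $\kappa^*(f)=O(n+n\ln M)$.*

(d) *If the weights are $1^{-\beta},2^{-\beta},\dots,n^{-\beta}$, then*

$$\kappa^*(f)=\begin{cases}O(n)&\text{if }\beta<1,\\ (1+o(1))\,n\ln\ln n&\text{if }\beta=1,\\ (1-1/\beta+o(1))\,n\ln n&\text{if }\beta>1.\end{cases}$$

The ratio $R$ thus determines the worst case, but not the individual case. The weights $w_i=i$ and $w_i=n^{(i-1)/(n-1)}$ both range from 1 to $n$. Their critical cutoff times are $O(n)$ and $(1+o(1))\,n\ln n$, respectively.

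We now turn from single runs to the configurator.

**Theorem 3.8.** *Consider ParamRLS-F in the setting of Theorem 3.6, with $n_0$ and $t_0$ sufficiently large.*

(a) *If $t\ge\tau_\eta$ and the uniform operator is used, then $k=1$ is returned with probability $1-O(e^{-\Omega(T)}+e^{-\Omega(r\min\{t,\ln n\})})$.*

(b) *If $t<\tau_{-\eta}$, then for each of the three operators and all $r$ and $T$, the value $k=1$ is returned with probability $1-\Omega(1)$. For the operator $\pm1$, this probability is $O(e^{-\Omega(T)}+e^{-\Omega(rt)})$.*

*Proof.* Part (a) follows from Theorem 3.6(a) and Lemma 2.1, since the uniform operator can propose 1 from every other value.

For (b), an evaluation selects 1 against 2 with probability at most $\xi=e^{-\Omega(rt)}\le1/2$. So the active parameter leaves 1 with probability at least some constant $q>0$ per evaluation.

Let $q'$ be the largest probability of moving to 1 from another value. If $\phi=2$ or the operator is $\pm1$, then $q'\le\xi$. In all other cases, 1 is proposed with probability at most $1/2$, so $q'\le1/2$. The probability $P_T$ that 1 is active satisfies $P_0\le1/2$ and

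$$P_{T+1}\le(1-q)P_T+q'(1-P_T).$$

Hence $P_T\le\max\{1-q,1/2\}$ and $P_T\le(1-q)^T+q'/q$. ∎

### 3.3 ParamRLS-T Performance Analysis

The threshold for comparisons of optimisation times does not depend on the weights. The first half of the next theorem uses the argument given in [1] for $\kappa\le(n\ln n)/2$.

**Theorem 3.9.** *Consider ParamRLS-T on any linear function, with any of the three operators, polynomial $r$ and $T$, and $\kappa=\lceil\alpha n\ln n\rceil$ for a constant $\alpha>0$. If $\alpha<1$, the returned value is uniformly distributed, up to total variation distance $\exp(-n^{\Omega(1)})$. If $\alpha>1$, it is $k=1$ with probability $1-O(e^{-\Omega(T)}+n^{-\Omega(1)})$.*

*Proof.* If $\alpha<1$, then by Corollary 3.5 and a union bound, w.o.p. every evaluation is tied. When all evaluations are decided by a coin, the active parameter has a symmetric transition matrix. It therefore remains uniformly distributed.

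If $\alpha>1$, then w.o.p. every execution with $k\ge2$ is charged $p\kappa$. RLS$_1$ is never charged more. By Corollary 3.5 with $(1+\alpha)/2$ in place of $\alpha$, it is charged less in its first run with probability $1-n^{-\Omega(1)}$. So 1 is selected against any other value with this probability. Of two values above 1, each is selected with probability at least $1/2-o(1)$. Lemma 2.1(b) applies to the sequences $k,k-1,\dots,1$. ∎

## 4 ParamRLS for RLS$_k$ and BinVal

BinVal has geometric weights with $R=2^{n-1}$. By Corollary 3.7, its critical cutoff time is $(1+o(1))\,n\ln n$, which is also the threshold of ParamRLS-T. We now determine which value ParamRLS-F returns on this scale. Throughout the section, $\kappa=\lceil\alpha n\ln n\rceil$ for a constant $\alpha>0$.

### 4.1 Analysis of RLS$_k$ on BinVal

**Lemma 4.1.** *Let $k$ be constant, $1\le m\le n$ and $h=n-m+1$. Then, uniformly in $m$,*

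$$\Lambda_k(w_m,t)=h\cdot n^{-\alpha\rho_k(m/n)+o(1)}.$$

*Proof.* Let $Q=e^{-t\rho_k(m/n)}$. Each of the $h$ indices $i\ge m$ contributes at most $Q$. An index $m-j$ contributes at most $2^{-j}e^{tk^2j/n}Q$. Since $t/n\to0$, these terms sum to $O(Q)$.

Conversely, there are at least $h/\ln n$ indices $i\le n$ with $m\le i\le m+n/\ln n$. Each contributes at least $e^{-tk^2/\ln n}Q=\Omega(Q)$. ∎

Let $y_k=k/(k+1)$. Since $\rho_{k+1}(y)=\rho_k(y)\,y/y_k$, the two rates cross at $y_k$. Define

$$\alpha_k=\frac1{\rho_k(y_k)}=\frac1{\rho_{k+1}(y_k)}=\frac{(k+1)^{k-1}}{k^k}.$$

This sequence begins $1,\ 3/4,\ 16/27,\ 125/256$. It is strictly decreasing, because $\rho_{k+1}(y_{k+1})>\rho_{k+1}(y_k)$.

**Lemma 4.2.** *Let $k\ge1$ be constant. If $\alpha>\alpha_k$, then RLS$_k$ ends with a strictly higher fitness than RLS$_{k+1}$ with probability $1-n^{-\Omega(1)}$. If $\alpha<\alpha_k$, the same holds with the roles exchanged.*

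*Proof.* Suppose first that $\alpha(k+1)>1$, and let $\bar y\in(0,1)$ solve $\alpha\rho_{k+1}(\bar y)=1$. Then $\alpha\rho_k(\bar y)=y_k/\bar y$.

If $\alpha>\alpha_k$, then $\bar y<y_k$. A constant $y$ slightly below $\bar y$ therefore satisfies $\alpha\rho_{k+1}(y)<1<\alpha\rho_k(y)$. With $m=\lceil yn\rceil$, Lemma 4.1 gives $\Lambda_k(w_m,t)=n^{-\Omega(1)}$ and $\Lambda_{k+1}(w_m,t)=n^{\Omega(1)}$.

If $\alpha<\alpha_k$, then $\bar y>y_k$. A constant $y$ slightly above $\bar y$ satisfies $\alpha\rho_k(y)<1<\alpha\rho_{k+1}(y)$, and the two estimates are exchanged.

Finally, suppose that $\alpha(k+1)\le1$, which implies $\alpha<\alpha_k$. Take $h=\lceil n^{\alpha(k+1/2)}\rceil=o(n)$ and $m=n-h+1$. Then $m/n\to1$. Lemma 4.1 gives $\Lambda_k(w_m,t)=n^{\alpha/2+o(1)}$ and $\Lambda_{k+1}(w_m,t)=n^{-\alpha/2+o(1)}$.

In each case the claim follows from Corollary 3.4. ∎

### 4.2 Every $k$ is Optimal for Some Cutoff Times

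**Theorem 4.3.** *Let $\alpha>0$ be a constant outside $\{\alpha_1,\dots,\alpha_{\phi-1}\}$. Let $k^*$ be the least $k<\phi$ with $\alpha>\alpha_k$, or $k^*=\phi$ if there is none. On BinVal with cutoff time $\lceil\alpha n\ln n\rceil$ and any of the three operators, ParamRLS-F returns $k^*$ with probability $1-O(e^{-\Omega(T)}+n^{-\Omega(r)})$.*

*Proof.* Execute each of the $\phi$ configurations once, independently. By Lemma 4.2 and a union bound, with probability $1-n^{-\Omega(1)}$ the final fitness increases strictly from $k=1$ to $k^*$ and decreases strictly from $k^*$ to $\phi$.

With this probability, $k^*$ wins a run against any other value, and each $k\ne k^*$ loses to its neighbour in the direction of $k^*$. All three operators can propose that neighbour. The claim follows from Lemma 2.1. ∎

On OneMax, an even value of $k$ never has a larger drift than the next odd value [12], which is why [1] uses the operator $\pm\{1,2\}$. On BinVal, even values can be optimal and the operator $\pm1$ suffices.

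The theorem also shows what a slightly short cutoff time can cost. For $3/4<\alpha<1$, ParamRLS-F returns $k=2$, and additional runs only make this outcome more certain. Since RLS$_2$ preserves the parity of the number of 0-bits, the returned configuration never finds the optimum with probability at least $1/2$.

## 5 Conclusions

On linear functions, the saving offered by fitness comparisons depends on the weights, although the optimal algorithm RLS$_1$ does not. For a constant parameter range, the logarithmic saving known for OneMax persists whenever the mean weight is within a constant factor of a fixed quantile below the median. It shrinks to a factor of $\ln n/\ln\ln n$ for the weights $1/j$, and to $\beta/(\beta-1)$ for the weights $j^{-\beta}$ with $\beta>1$. It disappears to first order for geometric weights of ratio at least $n$, including BinVal.

Three cases remain open. First, our bounds require constant $k$ and cutoff times above a sufficiently large constant multiple of $n$. Second, the bounds of Theorem 3.6 can be far apart if the weights jump at the median, for instance if half of them are 1 and half are $n$. Third, for general weights we have proved convergence to $k=1$ only for the uniform operator. We do not know whether $\pm\{1,2\}$ always suffices.

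## References

[1] G. T. Hall, P. S. Oliveto, D. Sudholt. On the impact of the cutoff time on the performance of algorithm configurators. *GECCO 2019*, 907–915. arXiv:1904.06230.

[2] G. T. Hall, P. S. Oliveto, D. Sudholt. Analysis of the performance of algorithm configurators for search heuristics with global mutation operators. *GECCO 2020*. arXiv:2004.04519.

[3] G. T. Hall, P. S. Oliveto, D. Sudholt. Fast perturbative algorithm configurators. *PPSN 2020*. arXiv:2007.03336.

[4] G. T. Hall, P. S. Oliveto, D. Sudholt. On the impact of the performance metric on efficient algorithm configuration. *Artificial Intelligence* 303:103629, 2022.

[5] F. Hutter, H. H. Hoos, K. Leyton-Brown, T. Stützle. ParamILS: an automatic algorithm configuration framework. *Journal of Artificial Intelligence Research* 36:267–306, 2009.

[6] C. Witt. Tight bounds on the optimization time of a randomized search heuristic on linear functions. *Combinatorics, Probability and Computing* 22(2):294–318, 2013.

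[7] C. Doerr, D. A. Janett, J. Lengler. Tight runtime bounds for static unary unbiased evolutionary algorithms on linear functions. arXiv:2302.12338, 2023.

[8] T. Jansen, C. Zarges. Performance analysis of randomised search heuristics operating with a fixed budget. *Theoretical Computer Science* 545:39–58, 2014.

[9] J. Lengler, N. Spooner. Fixed budget performance of the (1+1) EA on linear functions. *FOGA 2015*, 52–61.

[10] J. He, T. Jansen, C. Zarges. Unlimited budget analysis of randomised search heuristics. arXiv:1909.03342, 2019.

[11] T. Kötzing, J. Sander. Anytime analysis on BinVal: adaptive parameters help. arXiv:2604.06976, 2026.

[12] B. Doerr, C. Doerr, J. Yang. Optimal parameter choices via precise black-box analysis. *Theoretical Computer Science* 801:1–34, 2020.

[13] A. Lissovoi, P. S. Oliveto, J. A. Warwicker. Simple hyper-heuristics control the neighbourhood size of randomised local search optimally for LeadingOnes. *Evolutionary Computation* 28(3):437–461, 2020.

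## Appendix: Proof of Corollary 3.7

In each part we estimate $\tau_\eta$ or $\tau_{-\eta}$ for large $n$ and apply Theorem 3.6.

(a) Let $\eta>0$. The left side of (7) is at most $nRw_1$, and it vanishes for $t\ge\ln n/(1-\eta)$. The term $i=1$ on the right is at least $nw_1e^{(1-3\eta)t}$. Hence $\tau_\eta\le\ln\min\{R,n\}/(1-3\eta)$. Choose $\eta$ small.

(b) Let $0<\eta\le1/8$, and consider (7) for $-\eta$ at a time $t\le\ln(\eta n)/(1+\eta)$. At most $\eta n$ bits are omitted on the left side, which is therefore at least $(\eta n/2)R^{1-2\eta}$.

On the right side, $w_i\le R^{i/n}$, and $y\ln R+(1+2\eta-2y)t$ is affine in $y$. Evaluating it at $y=0$ and $y=1/2+\eta$ bounds the right side by

$$n\max\{e^{(1+2\eta)t},\,R^{1/2+\eta}\}.$$

We may assume that $R$ exceeds any given constant, as the claim is trivial otherwise. Since $1-2\eta>1/2+\eta$, condition (7) then fails whenever also $(1+2\eta)t<(1-2\eta)\ln R-\ln(2/\eta)$. Thus $\tau_{-\eta}\ge(1-4\eta)\ln\min\{R,n\}-O(1)$. Choose $\eta$ small.

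(c) Take $\eta=\delta/4$ and $i=\lceil(1/2-\delta)n\rceil$. The left side of (7) is at most $Mnw_i$, and the right side is at least $nw_ie^{\delta t}$. Hence $\tau_\eta\le(\ln M)/\delta$.

(d) Here $w_i=(n+1-i)^{-\beta}$. For $\beta<1$ the mean weight is $O(n^{-\beta})=O(w_1)$, so (c) applies.

For $\beta\ge1$, let $\eta$ have either sign. Only $t=O(\ln n)$ is relevant. All $i\le5n/8$ have $w_i=\Theta(n^{-\beta})$, so the right side of (7) is $\Theta(n^{1-\beta}e^{(1-2\eta)t})$.

If $\beta=1$, then $W(h)=\Theta(\ln n)$ for $1\le h\le\sqrt n$. This gives

$$\tau_\eta=\frac{\ln\ln n}{1-2\eta}\pm O(1).$$

If $\beta>1$, then $W(h)=\Theta(h^{1-\beta})$ for $1\le h\le n/2$. This gives

$$\tau_\eta=\frac{(\beta-1)\ln n}{(\beta-1)(1-\eta)+1-2\eta}\pm O(1).$$

In both cases, $h=e^{(1-\eta)t}$ lies in the stated range for all $t$ within $O(1)$ of the displayed value. This suffices because (7) is monotone in $t$. As $|\eta|$ can be arbitrarily small, the claims follow. ∎
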